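# How Many Transitions Must a Multi-Objective Model Keep?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based envelope value iteration (EVI) learns the optimal $Q$-function of an $m$-objective Markov decision process for all preferences at once. It draws $\tilde O(H^3/\epsilon^2)$ next states per state–action pair, where $H=1/(1-\gamma)$, and keeps all of them in its model. We ask how many must be kept if the survivors may be reweighted. For every fixed $m\ge2$, we show that the best model with $N$ next states per pair has worst-case error
$$H\,N^{-\frac{m+2}{2m-2}}\,\min\{H,N\}^{\frac{m-2}{2m-2}},$$
up to a factor $O(\log^3N)$, with no dependence on the numbers of states and actions. For $\epsilon<1$, keeping $\tilde\Theta\big((H^{3m-4}/\epsilon^{2m-2})^{1/(m+2)}\big)$ next states is therefore necessary and sufficient. The last factor in the error describes how compression errors compound along a trajectory. It is absent for two objectives, always grows more slowly than $\sqrt H$, and stops growing once $H$ exceeds $N$.

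## 1 Introduction

In multi-objective reinforcement learning (MORL), the weights of the objectives are often chosen long after the data are collected. The learned model must then be stored and solved again whenever a new preference arrives. Both its size and the cost of a Bellman backup grow with the number of next states listed for each state–action pair.

Zhou, Chen and Gu [18] showed that an empirical model with $\tilde O(mH^3/\epsilon^2)$ sampled next states per pair gives an $\epsilon$-accurate multi-objective $Q$-function (MOQ). For fixed $m$, one cannot draw substantially fewer samples [3]. Keeping them is another matter. With one objective, two reweighted next states per pair reproduce the optimal $Q$-function exactly, by Carathéodory's theorem. With several objectives, the same few next states must serve a continuum of preferences. A planner will also exploit any error in its favor, at every step. We therefore ask:

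*How many transitions must a multi-objective model keep, and how does this number depend on the horizon?*

**Our contributions.** We answer the question up to logarithmic factors for every fixed $m$. For $\epsilon<1$, the number of next states needed per pair is as follows.

| $m$ | 2 | 3 | 4 | 10 | limiting exponents |
|---|---|---|---|---|---|
| next states | $H^{1/2}\epsilon^{-1/2}$ | $H\epsilon^{-4/5}$ | $H^{4/3}\epsilon^{-1}$ | $H^{13/6}\epsilon^{-3/2}$ | $H^3\epsilon^{-2}$ |

The upper bound (Theorem 1) improves polynomially on the sampled model in both $H$ and $1/\epsilon$. The matching lower bound (Theorem 2) holds even when the true dynamics are known.

The exponent of $\epsilon$ is the one familiar from the approximation of zonoids. The main difficulty is the exponent of $H$. We obtain it from a potential that measures how finely a value function must be interpolated near a given preference. This potential has only logarithmic range, and its expected decrease along a trajectory pays for the compression errors.

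**Notation.** We fix $m\ge2$ and put $k=m-1$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$, and constants denoted $c$, depend only on $m$ unless a subscript says otherwise. A tilde on $O$ or $\Theta$ hides logarithms. We write $|\cdot|$ for the Euclidean norm, volume or cardinality. For origin-symmetric convex bodies, $M\asymp M'$ means that each lies in a constant multiple of the other. For a distribution $p$ and a function $h$, we write $ph=\sum_sp(s)h(s)$.

## 2 Related Work

**Sample complexity of MORL.** Yang et al. [17] introduced the envelope update, and Zhou et al. [18] analyzed it with a generative model. Wu et al. [16] studied the online setting. Wang [15] recently showed that learning policies for all preferences takes $\tilde\Theta(SAH^3\min\{S,\log(em)\}/\epsilon^2)$ samples, with $S$ states and $A$ actions. These results count the transitions drawn.

**Small models.** Sidford et al. [13] use sampling to sparsify a single-objective model. The value equivalence principle [8] asks a model to reproduce only the quantities used in planning. Applying this idea with Carathéodory's theorem on a grid of preferences gives $O((H^2/\epsilon)^{m-1})$ next states per pair. We know of no earlier tight bound for models that serve all preferences.

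**Convex approximation.** Polytopes with $N$ facets approximate a convex body in $\mathbb R^m$ at rate $N^{-2/(m-1)}$ [7]. Sums of $N$ segments approximate a zonoid at rate $N^{-(m+2)/(2m-2)}$ [5, 6, 12, 14]. Our error, divided by $H$, moves from the second rate to the first as $H$ grows.

We borrow several ideas. The halving argument in Lemma 4 follows Matoušek [12] and Siegel [14]. Lemma 3 is a version for functions of known bounds on the number of Macbeath regions [1, 2], and its proof uses Klartag's logarithmic Laplace change of variables [9]. The subsolution in Lemma 5 is a penalized form of generalized policy improvement [4]. The summation of variances along trajectories goes back to Azar et al. [3].

## 3 Preliminaries

**Discounted multi-objective MDPs (MOMDPs).** We use the setting of [18]. The state space $\mathcal S$ and action space $\mathcal A$ are finite. The model has a kernel $\mathbb P$, a discount $\gamma\in[0,1)$, known rewards $\mathbf r(s,a)\in[0,1]^m$, and a preference set $\Omega\subseteq\{\mathbf w:\|\mathbf w\|_1\le1\}$.

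A deterministic stationary policy $\pi$ has vector values $\mathbf V^\pi(s)$ and $\mathbf Q^\pi(s,a)$ in $[0,H]^m$. The optimal MOQ $\mathbf Q^*(s,a;\mathbf w)$ is a vector $\mathbf Q^\pi(s,a)$ that maximizes $\mathbf w^\top\mathbf Q^\pi(s,a)$. Errors are measured by
$$d(\mathbf Q,\mathbf Q')=\sup_{s,\,a,\,\mathbf w\in\Omega}\big|\mathbf w^\top\mathbf Q(s,a;\mathbf w)-\mathbf w^\top\mathbf Q'(s,a;\mathbf w)\big|.$$

EVI sets $\mathbf Q_{t+1}(s,a;\mathbf w)=\mathbf r(s,a)+\gamma\,\mathbb E_{s'}\mathbf Q_t(s',a';\mathbf w')$, where $(a',\mathbf w')$ maximizes $\mathbf w^\top\mathbf Q_t(s',a';\mathbf w')$ for each $s'$.

**Problem statement.** A kernel $\tilde{\mathbb P}$ is an *$N$-thinning* of $\mathbb P$ if each $\tilde{\mathbb P}(\cdot|s,a)$ is a probability distribution on at most $N$ states in the support of $\mathbb P(\cdot|s,a)$. Let $\tilde{\mathbf Q}^*$ be its optimal MOQ, with the same rewards and discount. We want to minimize $d(\tilde{\mathbf Q}^*,\mathbf Q^*)$.

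**Known results.** Besides textbook facts, the two theorems use the following.

**Proposition 1** (Partial coloring [11]). *Let $v_1,\dots,v_r\in\mathbb R^n$, and let $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le n/16$. Then some $x\in[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$ and satisfies $|x^\top v_i|\le\lambda_i|v_i|$ for all $i$.*

In [11] the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

**Proposition 2** ([10, Theorem 5.14]). *There is $c_k>0$ such that every log-concave density $\nu$ on $\mathbb R^k$ with mean zero and identity covariance satisfies $\nu(x)\ge c_k\nu(0)$ for $|x|\le c_k$.*

**Proposition 3** (Zonotopes and the ball [6]). *For $n\ge1$ and $v_1,\dots,v_n\in\mathbb R^m$,*
$$\sup_{|y|=1}\Big|1-\sum_i|v_i^\top y|\Big|\gtrsim n^{-\frac{m+2}{2m-2}}.$$

## 4 Thinned model-based EVI

We insert one phase between the two phases of [18].

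> **Algorithm 1: Thinned model-based EVI**
> 1. *Data collection.* Draw $N_0$ next states at each pair and form the empirical kernel $\hat{\mathbb P}$.
> 2. *Thinning.* Replace $\hat{\mathbb P}$ by the $N$-thinning $\tilde{\mathbb P}$ of Theorem 1, and discard the data.
> 3. *Evaluation.* Run $T$ steps of EVI on $\tilde{\mathbb P}$, starting from $\mathbf Q_0=0$.

The thinning phase preserves $O(N)$ expectations exactly at each pair, and it makes the error in polynomially many others small. These expectations are chosen using the optimal values of the model being thinned. Define
$$\rho(N,H)=H\,N^{-\frac{m+2}{2m-2}}\,\min\{H,N\}^{\frac{m-2}{2m-2}}.$$

> **Theorem 1.** For every $N\ge2$, every finite MOMDP has an $N$-thinning with
> $$d(\tilde{\mathbf Q}^*,\mathbf Q^*)\lesssim\rho(N,H)\log^3N.$$

**Corollary 1.** *For $\epsilon,\delta\in(0,1)$, Algorithm 1 achieves $d(\mathbf Q_T,\mathbf Q^*)\le\epsilon$ with probability at least $1-\delta$, using*
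$$N_0=\tilde O(H^3/\epsilon^2),\qquad N=\tilde O\Big(\big(H^{3m-4}/\epsilon^{2m-2}\big)^{\frac1{m+2}}\Big),\qquad T=\lceil H\log(3H/\epsilon)\rceil.$$

*Proof.* By [18, Appendix A], $N_0=\tilde O(mH^3/\epsilon^2)$ samples give $d(\hat{\mathbf Q}^*,\mathbf Q^*)\le\epsilon/3$ with probability at least $1-\delta$. Theorem 1 applied to $\hat{\mathbb P}$ gives $d(\tilde{\mathbf Q}^*,\hat{\mathbf Q}^*)\le\epsilon/3$.

By the definition of the update, every EVI iterate satisfies $\mathbf w^\top\mathbf Q_t(s,a;\mathbf w')\le\mathbf w^\top\mathbf Q_t(s,a;\mathbf w)$. Hence $\mathbf w^\top\mathbf Q_t(\cdot\,;\mathbf w)$ follows scalar value iteration, and $d(\mathbf Q_T,\tilde{\mathbf Q}^*)\le H\gamma^T\le\epsilon/3$. ∎

**Remark 1.** Over the horizon, arbitrary one-step errors can compound by a factor $H$, and sampling errors by $\sqrt H$ [3]. Optimal thinning errors compound by $\min\{H,N\}^{(m-2)/(2m-2)}$. In particular, the relative error is $\tilde O(N^{-2/(m-1)})$ however close $\gamma$ is to one.

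The next theorem shows that the rate cannot be improved beyond the logarithmic factor.

> **Theorem 2.** Let $\gamma\ge1/2$ and $N\ge1$, and let $\Omega$ be the probability simplex. There is a finite MOMDP in which every $N$-thinning has
> $$d(\tilde{\mathbf Q}^*,\mathbf Q^*)\gtrsim\rho(N,H).$$

**Remark 2.** For $H\ge2$ and $0<\epsilon\le H$, the worst-case number of next states needed per pair is therefore
$$\tilde\Theta\Big(\min\Big\{(H/\epsilon)^{\frac{m-1}2},\ \big(H^{3m-4}/\epsilon^{2m-2}\big)^{\frac1{m+2}}\Big\}\Big).$$
The second term attains the minimum when $\epsilon\le1$. Any reweighted selection of $N$ observed next states per pair is an $N$-thinning of the true kernel. The lower bound thus holds however many samples are drawn.

## 5 Conclusion

For a fixed number of objectives, we have determined the error of the best thinned model up to $O(\log^3N)$, jointly in the budget and the horizon. Polynomially fewer transitions need to be kept than need to be drawn.

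As in [18], the guarantee concerns values and the budget is the same at every pair. We make no claim about the running time of the thinning phase. We leave open the rates for a total budget, for models allowed to contain transitions that cannot occur, and for the true performance of the thinned model's optimal policies.

## Appendix A. Proof of Theorem 1

We construct $O(n)$-thinnings for $n\ge2$ and take $n=\lfloor cN\rfloor$ at the end. Let $L\ge1$ be a sufficiently large constant multiple of $\log n$, and let $I=[-1,1]^k$.

A *chart* is a map $u\mapsto\mathbf w(u)$ from $\mathbb R^k$ to $\mathbb R^m$ that inserts a fixed sign $\pm1$ at a fixed coordinate. There are $2m$ charts. Every $\mathbf w\in\Omega$ equals $t\,\mathbf w(u)$ for some chart, $u\in I$ and $t\in[0,1]$. By homogeneity it suffices to bound the errors at these points $\mathbf w(u)$. We describe the requirements on the thinning for one chart, and impose those of all charts together.

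Put
$$f_s(u)=H^{-1}\max_\pi\mathbf w(u)^\top\mathbf V^\pi(s),\qquad r_{sa}(u)=H^{-1}\mathbf w(u)^\top\mathbf r(s,a),\qquad F_{sa}=\sum_{s'}\mathbb P(s'|s,a)f_{s'}.$$
The functions $f_s$ and $F_{sa}$ are convex and $\sqrt k$-Lipschitz on $\mathbb R^k$. The function $r_{sa}$ is affine, and $f_s=\max_a(r_{sa}+\gamma F_{sa})$.

Define $\tilde f_s$ in the same way from $\tilde{\mathbb P}$. At a given pair, $p$ and $\tilde p$ denote the two next-state distributions, and $f_\bullet(v)$ denotes the function $s'\mapsto f_{s'}(v)$. With $e_{sa}(u)=(\tilde p-p)f_\bullet(u)$, we have
$$d(\tilde{\mathbf Q}^*,\mathbf Q^*)\le H\big(\sup|\tilde f_s(u)-f_s(u)|+\sup|e_{sa}(u)|\big),\tag{1}$$
where the suprema run over charts, states, actions and $u\in I$.

### A.1 Tiles

A *tile* is a parallelepiped $C=\Phi(I)$ with $\Phi(x)=\mathbf D(\mathbf Ux+z)$. Here $\mathbf D$ is diagonal with entries in $\{2^j:j\in\mathbb Z\}$, $\mathbf U$ is an integer lower triangular matrix with unit diagonal, and $z\in\mathbb Z^k$.

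The *center* of $C$ is $z_C=\Phi(0)$, its *core* is $C^\circ=\Phi(I/2)$, and $\bar C=C^\circ-z_C$. For $u\in C^\circ$,
$$u+\bar C\subseteq C\subseteq u+3\bar C.$$
The tile $W=2I$ has core $I$.

For $0<\kappa\le1$, a tile $E$ is a *$\kappa$-child of $C$ at $u$* if $u\in C^\circ\cap E^\circ$ and $E\subseteq u+\kappa\bar C$. For an origin-symmetric convex body $M$, a tile $E$ *$t$-fits $M$ at $u$* if $E\subseteq u+tM$ and $|E|\ge|M|/t$.

**Lemma 1.** *Fix $M$ and $u$.*

*(a) Some tile $C$ satisfies $u\in C^\circ$, $C\subseteq u+M$ and $|C|\gtrsim|M|$.*

*(b) Only $O_t(1)$ tiles $t$-fit $M$ at $u$, and each such tile $C$ has $\bar C\asymp_tM$.*

*Proof.* (a) By John's theorem and Cholesky factorization, some lower triangular $\mathbf B$ with positive diagonal has $\mathbf B(I)\subseteq M$ and $\det\mathbf B\gtrsim|M|$. Let $c=2/(3k)$, and choose $\mathbf D$ so that the diagonal of $\mathbf B^{-1}\mathbf D$ lies in $(c/2,c]$. Subtracting integer multiples of later columns from earlier ones gives $\mathbf U$ such that all entries of $\mathbf B^{-1}\mathbf D\mathbf U$ have absolute value at most $c$.

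Since $\mathbf U^{-1}\mathbb Z^k=\mathbb Z^k$, we can choose $z$ with $\Phi^{-1}(u)\in I/2$. Then $C-u\subseteq\frac32\mathbf D\mathbf U(I)\subseteq\mathbf B(I)$ and $|C|\gtrsim\det\mathbf B$.

(b) If $C=\Phi(I)$ fits, the convex set $\Phi^{-1}(u+tM)$ contains $I$ and has volume $O_t(1)$. It therefore lies in $O_t(1)I$, which gives $\bar C\asymp_tM$.

If $\Phi'(I)$ also fits, it follows that the map
$$\Phi^{-1}\Phi'(x)=\mathbf U^{-1}\big(\mathbf D^{-1}\mathbf D'(\mathbf U'x+z')-z\big)$$
and its inverse have coefficients of size $O_t(1)$. The diagonal of its linear part is $\mathbf D^{-1}\mathbf D'$, so these diagonal entries lie in $2^{-j}\mathbb Z$ for some $j=O_t(1)$. By the formula, so do all the coefficients. This leaves $O_t(1)$ choices of $\Phi'$. ∎

For $u=\Phi(x)\in C^\circ$, define the multilinear interpolant and its gap by
$$\Pi_Cf(u)=\sum_{\sigma\in\{\pm1\}^k}f(\Phi(\sigma))\prod_i\frac{1+\sigma_ix_i}2,\qquad X_C(f,u)=\Pi_Cf(u)-f(u).$$
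The weights are at least $4^{-k}$, sum to one, and have barycenter $u$. Thus $X_C$ is linear in $f$, vanishes on affine functions, and is nonnegative on convex functions.

The *Macbeath region* of a convex function $f$ is the symmetric convex set
$$M(f,u,\tau)=\{x:f(u+x)+f(u-x)-2f(u)\le\tau\}.$$
By convexity, $M(f,u,t\tau)\subseteq tM(f,u,\tau)$ for $t\ge1$.

**Lemma 2.** *Let $f$ be convex, let $u\in C^\circ$, and let the affine function $\ell$ support $f$ at $u$.*

*(a) We have $0\le f-\ell\le4^kX_C(f,u)$ on $C$. Hence $X_C(f,u')\le4^kX_C(f,u)$ for all $u'\in C^\circ$.*

*(b) If $E$ is a $\kappa$-child of $C$ at $u$, then $X_E(f,u)\le4^k\kappa X_C(f,u)$.*

*(c) If $C\subseteq u+M(f,u,\tau)$, then $X_C(f,u)\le\tau$. In general, $C-u\subseteq O(1+X_C(f,u)/\tau)\,M(f,u,\tau)$.*

*Proof.* Subtract $\ell$, so that $f\ge0=f(u)$. Part (a) holds because $f$ attains its maximum over $C$ at a vertex, and that vertex has weight at least $4^{-k}$. Part (b) follows from $f(u+\kappa x)\le\kappa f(u+x)$ for $x\in\bar C$.

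For (c), note that $f\le\tau$ on $u+M(f,u,\tau)$. Also, (a) gives $\bar C\subseteq M(f,u,2\cdot4^kX_C(f,u))$, and $C-u\subseteq3\bar C$. ∎

The next lemma bounds the number of tiles adapted to one convex function.

**Lemma 3.** *Let $F$ be convex, let $\beta>0$ and $0<\kappa\le1$, and let $C$ be a tile with $X_C(F,z_C)\le t\beta$. Put $M_u=M(F,u,\kappa^2\beta)\cap\kappa\bar C$. Then only $O_t(\kappa^{-k})$ tiles $t$-fit $M_u$ at $u$ for some $u\in C^\circ$.*

*Proof.* Constants here may depend on $t$. The only property of the counted tiles that we use is Lemma 1(b), which is affinely invariant. By Lemma 2(a), we may thus assume that $C=I$, $\beta=1$ and $0\le F\le4^kt$ on $I$. We may also assume $\kappa\le1/4$, since dividing $\kappa$ by four shrinks $M_u$ by a factor of at most 16.

On $\frac34I$ the function $F$ is $O(1)$-Lipschitz. Replace it by a convex $O(1)$-Lipschitz extension from $\frac34I$ to $\mathbb R^k$. This does not change $M_u$. Put $G=(F+|\cdot|^2)/\kappa^2$ and $M'(u)=M(G,u,1)$. Then $M'(u)\subseteq\kappa I$, and $M'(u)\asymp M_u$ for $u\in I/2$.

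*Reduction to an integral.* Let $2x,y\in M'(u)$ and $u'=u+x$. After subtracting from $G$ a supporting affine function at $u$, convexity gives
$$G(u'+\tfrac y2)+G(u'-\tfrac y2)-2G(u')\le G(u+2x)+\tfrac12\big(G(u+y)+G(u-y)\big)\le\tfrac32.$$
Hence $M'(u)/3\subseteq M'(u')$. If $x\in M'(u)/6$, we can exchange $u$ and $u'$ and also obtain $M'(u')\subseteq3M'(u)$.

To each counted tile, with its point $u$, assign the set $u+M'(u)/6\subseteq2I$. The integral of $1/|M'(\cdot)|$ over this set is at least $18^{-k}$. The tile $O(1)$-fits $M'(u')$ at every point $u'$ of the set, so by Lemma 1(b) these sets have bounded overlap. The number of tiles is therefore $O\big(\int_{2I}du/|M'(u)|\big)$.

*The integral.* Let $b(\zeta)$ and $\Sigma_\zeta$ be the mean and covariance of the density proportional to $e^{\zeta^\top v-G(v)}$. The map $b$ is the gradient of a strictly convex function, and its Jacobian is $\Sigma_\zeta\succ0$. Integration by parts gives $\zeta=\mathbb E\nabla G$, so $|\kappa^2\zeta-2b(\zeta)|=O(1)$. Thus $b$ is proper, and hence a diffeomorphism of $\mathbb R^k$. The same estimate shows that $Z=b^{-1}(2I)$ has volume $O(\kappa^{-2k})$.

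By Proposition 2, the second difference of $G$ at $b(\zeta)$ with increment $\Sigma_\zeta^{1/2}x$ is $O(1)$ for $|x|\le c_k$. Hence $|M'(b(\zeta))|\gtrsim(\det\Sigma_\zeta)^{1/2}$. A change of variables and the Cauchy–Schwarz inequality give
$$\int_{2I}\frac{du}{|M'(u)|}\lesssim\int_Z(\det\Sigma_\zeta)^{1/2}\,d\zeta\le|Z|^{1/2}|2I|^{1/2}\lesssim\kappa^{-k}.\qquad∎$$

### A.2 Thinning one distribution

**Lemma 4.** *Let $p$ be a distribution on a finite set, and let $q\ge1$ be a function with $pq=O(1)$. Let $\mathcal F_0$ and $\mathcal F_1$ be families of $O(n)$ and $n^{O(1)}$ functions, respectively. Then some distribution $\tilde p$ on $O(n)$ points of the support of $p$ satisfies $\tilde ph=ph$ for $h\in\mathcal F_0$, and*
$$|(\tilde p-p)h|\lesssim\sqrt{\frac{L\,p(h^2/q)}n}+\frac{L\|h/q\|_\infty}n\qquad\text{for }h\in\mathcal F_1.$$

*Proof.* Start from $\mu=p$. Suppose that $\mu q=pq$ and that $\mu$ has $j\ge32(n+|\mathcal F_0|+4)$ atoms. At least $j/2$ atoms satisfy $\mu_iq_i\le2(pq)/j$.

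Apply Proposition 1 to the vectors $(\mu_ih_i)_i$ restricted to these atoms. Use threshold $0$ for the functions in $\mathcal F_0\cup\{1,q\}$. Use threshold $4\sqrt{\log(2+|\mathcal F_1|)}$ for the functions $h$ and $h^2/q$ with $h\in\mathcal F_1$. After changing the sign of $x$ if necessary, at least $j/8$ of its coordinates equal $-1$. Replace $\mu_i$ by $\mu_i(1+x_i)$ on the chosen atoms. This removes at least $j/8$ atoms and preserves the expectations of $\mathcal F_0\cup\{1,q\}$.

For $h\in\mathcal F_1$, put $v=\mu(h^2/q)$ and $b=\|h/q\|_\infty$. The step changes $\mu h$ by $O(\sqrt{Lv/j})$ and $v$ by $O(b\sqrt{Lv/j})$. It therefore increases $\sqrt v$ by $O(b\sqrt{L/j})$.

Repeat while the condition on $j$ holds. The values of $j$ decrease geometrically and exceed $n$, so $\sqrt v\le\sqrt{p(h^2/q)}+O(b\sqrt{L/n})$ throughout. Summing the changes in $\mu h$ proves the claim. ∎

We say that the functions in $\mathcal F_0$ are *preserved*.

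### A.3 A bound that does not compound

For a tile $E$, put $y_E=\log(|W|/|E|)$. This is nonnegative for every tile used below.

**Lemma 5.** *Let $\tau=n^{-2/k}$. Some $O(n)$-thinning has $d(\tilde{\mathbf Q}^*,\mathbf Q^*)\lesssim HL\tau$.*

*Proof.* Given $u\in I$, let $E$ range over the $\sqrt\tau$-children of $W$ at $u$.

*Selecting tiles.* Let $f$ be convex and $\sqrt k$-Lipschitz, and let $Y_E(u)$ be any numbers with $Y_E(u)\asymp X_E(f,u)$. We claim that $\min_E(Y_E(u)+\tau y_E)$ is attained and is $O(L\tau)$, and that only $O(n)$ tiles are minimizers for some $u$.

Put $M_u=M(f,u,\tau)\cap\sqrt\tau I$, which contains $c\tau I$. By Lemmas 1(a) and 2(c), some child has cost at most $\tau(\log(|W|/|M_u|)+O(1))=O(L\tau)$. Consider any child whose cost is at most this bound, and let $\xi=X_E(f,u)/\tau$. Lemma 2(c) gives $E-u\subseteq O(1+\xi)M_u$. Hence
$$c\,\xi\le\log(|E|/|M_u|)+O(1)\le k\log(1+\xi)+O(1).$$
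It follows that $\xi=O(1)$ and that $E$ $O(1)$-fits $M_u$ at $u$. Lemma 3, with $C=W$ and $\beta=1$, proves the claim.

*Upper bound on $\tilde f$.* At each pair $(s,a)$, preserve $f_\bullet(v)$ for the vertices and center $v$ of every tile that minimizes $X_E(F_{sa},u)+\tau y_E$ for some $u$. Fix $u$ and define
$$U_s=\min_E\big(\Pi_Ef_s(u)+\tau y_E\big)\le f_s(u)+O(L\tau).$$
Bounding every $U_{s'}$ by using a minimizer for $F_{sa}$ gives $\tilde pU\le\min_E(\Pi_EF_{sa}(u)+\tau y_E)$. Therefore
$$r_{sa}(u)+\gamma\tilde pU\le\min_E\big(\Pi_E(r_{sa}+\gamma F_{sa})(u)+\gamma\tau y_E\big)\le U_s.$$
Monotonicity and contraction of the scalar Bellman operator give $\tilde f_s(u)\le U_s$.

*Lower bound on $\tilde f$.* For each tile $E$, fix a policy $\pi_E$ that is optimal at every state for $\mathbf w(z_E)$ under $\mathbb P$. The affine function $\ell^E_s(u)=H^{-1}\mathbf w(u)^\top\mathbf V^{\pi_E}(s)$ supports $f_s$ at $z_E$. Define
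$$Z_s=\max_E\big(\ell_s^E(u)-X_E(f_s,z_E)-\tau y_E\big).$$
By Lemma 2(a), $f_s(u)-\ell^E_s(u)+X_E(f_s,z_E)\asymp X_E(f_s,u)$. The claim shows that $Z_s\ge f_s(u)-O(L\tau)$, and that only $O(n)$ maximizers occur at $s$ as $u$ varies. For each of them, at every pair $(s,a)$, preserve the coordinates of $\mathbf V^{\pi_E}$ and the functions $f_\bullet(v)$ for the vertices and center $v$ of $E$.

Take a maximizer $E$ and let $a=\pi_E(s)$. We have $f_s\ge r_{sa}+\gamma F_{sa}$ with equality at $z_E$, so $X_E(f_s,z_E)\ge\gamma X_E(F_{sa},z_E)$. Thus
$$Z_s\le r_{sa}(u)+\gamma\tilde p\big(\ell^E_\bullet(u)-X_E(f_\bullet,z_E)-\tau y_E\big)\le r_{sa}(u)+\gamma\tilde pZ.$$
This gives $Z_s\le\tilde f_s(u)$.

*One-step error.* For a minimizer $E$ for $F_{sa}$ at $u$, we have $e_{sa}(u)=pX_E(f_\bullet,u)-\tilde pX_E(f_\bullet,u)$. Both terms are nonnegative. Since $X_E(f_\bullet,z_E)$ is preserved, Lemma 2(a) bounds each of them by $4^kX_E(F_{sa},z_E)=O(L\tau)$.

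We have preserved $O(n)$ functions per pair, which Lemma 4 allows. The result follows from (1). ∎

### A.4 A sharper bound when $n\ge H$

Assume $n\ge H$. We now use two scales of tiles. Put
$$\tau_0=H^{-2/k},\qquad\kappa=(H/n)^{1/k},\qquad\tau=\kappa^2\tau_0=n^{-2/k},\qquad\theta=\kappa^{(k-1)/2}\le1.$$
Note that $1/(\kappa n)=\theta^2/H$.

An *anchor* at $u\in I$ is a pair $(C,E)$ in which $C$ is a $\sqrt{\tau_0}$-child of $W$ at $u$ and $E$ is a $\kappa$-child of $C$ at $u$. Define the cost of an anchor and the potential by
$$g_{C,E}(f,u)=\frac{X_C(f,u)}{\tau_0}+\frac{X_E(f,u)}\tau+y_C+y_E,\qquad\phi(f,u)=\min_{(C,E)}g_{C,E}(f,u).$$

**Lemma 6.** *Let $f$ be convex and $\sqrt k$-Lipschitz. Then the minimum is attained and $0\le\phi(f,u)\le L$. As $u$ varies, the minimizing anchors involve $O(H)$ tiles $C$, each paired with $O(n/H)$ tiles $E$.*

*Proof.* Put $M^0=M(f,u,\tau_0)\cap\sqrt{\tau_0}I$ and $M^1=M(f,u,\tau)\cap\kappa M^0$. Both contain $c\tau I$. Lemma 1 gives a tile $C\subseteq u+M^0$ with $\bar C\supseteq cM^0$, and then a tile $E\subseteq u+cM^1$, with $u$ in both cores and with volumes comparable to $|M^0|$ and $|M^1|$. They form an anchor of cost at most
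$$\log\frac{|W|^2}{|M^0||M^1|}+O(1)\le L.$$

Take any anchor whose cost is at most the left side, and let $\xi$ be the sum of its two gap terms. Lemma 2(c) gives $C-u\subseteq O(1+\xi)M^0$. Since $E-u\subseteq\kappa\bar C$, it also gives $E-u\subseteq O(1+\xi)M^1$. Hence
$$\xi\le\log\frac{|C||E|}{|M^0||M^1|}+O(1)\le2k\log(1+\xi)+O(1).$$
So $\xi=O(1)$, and $C$ and $E$ $O(1)$-fit $M^0$ and $M^1$ at $u$. By Lemma 1(b), there are finitely many such anchors, and $M^1\asymp M(f,u,\tau)\cap\kappa\bar C$.

Lemma 3, applied to $W$ with $\beta=1$, counts the tiles $C$. Each of them has $X_C(f,z_C)\lesssim\tau_0$. Lemma 3, applied to $C$ with $\beta=\tau_0$, then counts the tiles $E$. ∎

Fix an $n^{-2}$-dense set $\mathcal U\subseteq I$ of size $n^{O(1)}$. Given $u$, write $\phi_s=\phi(f_s,u)$ and $\psi_s=\chi(\phi_s)$, where $\chi(x)=2x-x^2/(2L)$. On $[0,L]$ the function $\chi$ is concave, with $\chi(0)=0$ and $1\le\chi'\le2$.

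Given also a pair $(s,a)$, choose a minimizing anchor $(C,E)$ for $F_{sa}$ at $u$. Define
$$g(s')=g_{C,E}(f_{s'},u),\qquad J(s')=g(s')-\phi_{s'}\ge0,\qquad R=pJ+\operatorname{Var}_p(\phi)/L.$$
The cost of an anchor is affine in $f$, so
$$\phi(F_{sa},u)=p\phi+pJ.\tag{2}$$
In particular $R\le2L$. The next lemma bounds the one-step error in terms of $R$.

**Lemma 7.** *Some $O(n)$-thinning satisfies, at every pair and every $u\in\mathcal U$,*
$$|e_{sa}(u)|\le c_1L\tau\theta\,(R+L/H),\tag{3}$$
$$|(\tilde p-p)\psi|\le\operatorname{Var}_p(\phi)/(4L)+O(L^2/H),\tag{4}$$
*where $c_1$ depends only on $m$.*

*Proof.* Fix $(s,a)$ and restrict all functions to the support of $p$. For each of the $O(H)$ tiles $C$ that Lemma 6 gives for $F_{sa}$, put
$$b_C(s')=X_C(f_{s'},z_C)/\tau_0,\qquad B_C=\{s':b_C(s')>2\cdot4^kL\},\qquad\beta_C=p(b_C\mathbf 1_{B_C}).$$
Thus $B_C$ consists of the next states whose values are unusually curved on $C$. We give these states extra weight through
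$$q=1+\frac1H\sum_{C:\,\beta_C>0}\frac{b_C\mathbf 1_{B_C}}{\beta_C},$$
where the sum includes the tiles of all charts. Then $pq=O(1)$.

If $\beta_C>0$, the convex function $F^C=p(\mathbf 1_{B_C}f_\bullet)$ has $X_C(F^C,z_C)=\tau_0\beta_C$. Lemmas 1(a), 2(c) and 3 then give $O(n/H)$ tiles with the following property. For each $u\in C^\circ$, one of them, $E'$, is a $\kappa$-child of $C$ at $u$ and satisfies
$$X_{E'}(F^C,u)\le\tau\beta_C.$$

For each $C$, preserve the following functions:

- $\mathbf 1_{B_C}$;
- $\mathbf 1_{B_C^c}f_\bullet(v)$, for the vertices $v$ of $C$ and of the tiles $E$ paired with it;
- $\mathbf 1_{B_C}f_\bullet(v)$, for the vertices $v$ of its tiles $E'$.

These are $O(n)$ functions in total. For each $u\in\mathcal U$, take its anchor $(C,E)$ and its tile $E'$, write $B=B_C$, and put into $\mathcal F_1$ the functions
$$h_1=g\mathbf 1_{B^c}-p\phi,\qquad h_2=\mathbf 1_BX_{E'}(f_\bullet,u),\qquad h_3=\psi-p\psi.$$
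If $B$ is empty, set $h_2=0$. Apply Lemma 4.

Let $\tau'=(1/\tau+1/\tau_0)^{-1}\le\tau$. Then $f_\bullet(u)+\tau'h_1+h_2$ is a linear combination of constants and preserved functions. Therefore
$$|e_{sa}(u)|\le\tau|(\tilde p-p)h_1|+|(\tilde p-p)h_2|.$$

On $B$, Lemma 2(a) gives $g\ge4^{-k}b_C>2L$, and so $J\ge g/2$. Consequently $L\,p(B)\le pJ$ and $\beta_C\lesssim pJ$. On $B^c$, Lemma 2(a,b) and $y_C+y_E\le L$ give $J\le g\lesssim L/\kappa$.

*The function $h_1$.* We have $\|h_1\|_\infty\lesssim L/\kappa$ and $h_1=(\phi-p\phi)-\phi\mathbf 1_B+J\mathbf 1_{B^c}$. Hence
$$p(h_1^2)\lesssim\operatorname{Var}_p(\phi)+L^2p(B)+(L/\kappa)\,pJ\lesssim LR/\kappa.$$
Since $q\ge1$, Lemma 4 gives
$$|(\tilde p-p)h_1|\lesssim L\theta\sqrt{R/H}+L^2\theta^2/H\lesssim\theta(R+L^2/H).$$

*The function $h_2$.* By Lemma 2(a,b),
$$0\le h_2\lesssim\kappa\tau_0b_C\mathbf 1_B\le(\tau\beta_CH/\kappa)\,q.$$
Also $ph_2\le\tau\beta_C$, so $p(h_2^2/q)\lesssim\tau^2\beta_C^2H/\kappa$. Lemma 4 gives
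$$|(\tilde p-p)h_2|\lesssim\tau\beta_C\big(\sqrt L\,\theta+L\theta^2\big)\lesssim L\tau\theta R.$$
Together with the bound for $h_1$, this proves (3).

*The function $h_3$.* We have $p(h_3^2)\le4\operatorname{Var}_p(\phi)$ and $\|h_3\|_\infty\le2L$. Thus $|(\tilde p-p)\psi|\lesssim\sqrt{L\operatorname{Var}_p(\phi)/n}+L^2/n$. The AM–GM inequality and $n\ge H$ give (4). ∎

It remains to sum the one-step errors along trajectories of the thinned model.

*Proof of Theorem 1.* For bounded $N$ the statement is trivial, since $\rho\gtrsim H$ and every thinning has error at most $H$. Otherwise take $n=\lfloor cN\rfloor\ge2$, with $c$ small enough that the thinnings above are $N$-thinnings. Then $\rho(n,H)\asymp\rho(N,H)$.

If $n<H$, then $\rho(n,H)=Hn^{-2/k}$ and Lemma 5 applies. If $n\ge H$, then $\rho(n,H)=H\tau\theta$, and Lemma 5 still suffices when $16c_1L\theta>1$. So assume that $n\ge H$ and $16c_1L\theta\le1$, and use the thinning of Lemma 7.

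Fix $u\in\mathcal U$ and let $\Delta_{sa}=f_s(u)-r_{sa}(u)-\gamma F_{sa}(u)\ge0$. Since $f_s\ge r_{sa}+\gamma F_{sa}$ everywhere, every tile $C$ with $u\in C^\circ$ satisfies $X_C(f_s,u)\ge\gamma X_C(F_{sa},u)-\Delta_{sa}$. Hence
$$\phi_s\ge\gamma\phi(F_{sa},u)-2\Delta_{sa}/\tau.$$
By (2) and the properties of $\chi$,
$$\psi_s+\frac{4\Delta_{sa}}\tau\ge\gamma\chi(p\phi+pJ)\ge\gamma\big(\chi(p\phi)+pJ\big)=\gamma\Big(p\psi+\frac{\operatorname{Var}_p(\phi)}{2L}+pJ\Big).$$
Using (4) to replace $p\psi$ by $\tilde p\psi$, we obtain
$$\gamma R\le4(\psi_s-\gamma\tilde p\psi)+16\Delta_{sa}/\tau+O(L^2/H).$$
Substitute this into (3) and use $16c_1L\theta\le1$:
$$\gamma|e_{sa}(u)|\le4c_1L\tau\theta\,(\psi_s-\gamma\tilde p\psi)+\Delta_{sa}+O(L^3\tau\theta/H).\tag{5}$$

Let $\tilde f^\pi_s(u)$ be the normalized value of a policy $\pi$ under $\tilde{\mathbb P}$, and let $\tilde{\mathbb E}^\pi_s$ denote expectation over its trajectories from $s$. Telescoping gives
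$$\tilde f_s^\pi(u)-f_s(u)=\tilde{\mathbb E}^\pi_s\sum_{t\ge0}\gamma^t\big(\gamma e_{s_ta_t}(u)-\Delta_{s_ta_t}\big).$$
In the same discounted sum, the terms $\psi_{s_t}-\gamma\tilde p\psi$ telescope to $\psi_s\le2L$. By (5), the right side is therefore at most $O(L^3\tau\theta)$ for every $\pi$. If $\pi$ is optimal for $\mathbf w(u)$ under $\mathbb P$, then every $\Delta_{s_ta_t}$ vanishes, and (5) shows that the right side is also at least $-O(L^3\tau\theta)$.

Thus $|\tilde f_s(u)-f_s(u)|\lesssim L^3\tau\theta$. From (3) and $R\le2L$, we also have $|e_{sa}(u)|\lesssim L^2\tau\theta$. Both quantities are $O(1)$-Lipschitz in $u$, and $\tau\theta\ge n^{-2}$, so the bounds extend from $\mathcal U$ to $I$. The theorem follows from (1). ∎

## Appendix B. Proof of Theorem 2

The instance is a stopping problem. The agent sees random offers of $K\asymp\min\{H,N\}$ types, and each type is attractive only for a small region of preferences. The agent has time to wait for its own type. The model must therefore describe every type well, using about $N/K$ offers for each.

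**Rewards.** Write preferences as $(u,1-\sum_iu_i)$, with $u\in\Sigma=\{u\in\mathbb R^k:u\ge0,\ \sum_iu_i\le1\}$. Every affine function $\Sigma\to[0,1]$ is the scalarization of a vector in $[0,1]^m$, so we specify rewards as affine functions.

Let $K=N+1$ if $N<H$, and $K=\lceil6H\rceil$ otherwise. In both cases $K\le7H$. For a small constant $c$, put $\alpha=cK^{-1/k}\le1$ and $\eta=\alpha^2/(16m)$. Choose *sites* $u_{ji}$, for $1\le j\le K$ and $0\le i\le m$, at mutual distances at least $4\alpha$, such that the balls $B_{ji}$ of radius $\alpha$ around them lie in $\Sigma$.

Put $y_{j0}(u)=0\in\mathbb R^m$. For $i\ge1$, obtain $y_{ji}(u)\in\mathbb R^m$ by inserting a 1 at coordinate $i$ of $\sqrt k(u-u_{ji})/\alpha$. On $B_{ji}$ we have $|y_{ji}|\le\sqrt m$. For $i\ge1$, the image of $B_{ji}$ contains the face $\{y:y_i=1=\|y\|_\infty\}$.

Let $\mu>0$ be the mean of $|v_1|$ over the unit sphere of $\mathbb R^m$. For a small $\zeta>0$, to be chosen in terms of $m$, $N$ and $H$, take a finite set $\Theta$ of unit vectors with
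$$\Big|\frac1{|\Theta|}\sum_{v\in\Theta}|v^\top y|-\mu\Big|\le\zeta\qquad\text{for all }|y|=1.$$
Such a set exists by the uniform law of large numbers. Define the affine functions
$$\ell_{ji}(u)=\tfrac12+\tfrac18\big(|u|^2-|u-u_{ji}|^2\big),\qquad\ell^\pm_{jiv}(u)=\ell_{ji}(u)+\eta\big(\sqrt m\pm v^\top y_{ji}(u)\big).$$
On $\Sigma$, the first lies in $[\frac14,\frac58]$, and the added term has absolute value at most $4\sqrt m\,\eta/\alpha\le\frac14$. All of these functions are therefore valid rewards.

**Transitions.** The states are a hub, offers $(j,v)$ with $1\le j\le K$ and $v\in\Theta$, and finitely many absorbing states.

- At the hub all rewards are zero. Action 1 leads to a uniformly random offer. Every other action leads to an absorbing state with zero reward.
- At an offer, the agent may *decline*. It chooses any site $(j',i')$, receives $\ell_{j'i'}$, and returns to the hub.
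- At offer $(j,v)$, the agent may instead *accept*. It chooses $i$ and a sign, and receives $\ell^\pm_{jiv}/(1+\gamma)$ now and, in an absorbing state, at every later step.

Only action 1 at the hub is random, so a thinning can change only its distribution.

**Values.** Let $p$ be any distribution on offers, and let $Q_p(u)$ be the resulting optimal scalarized value of action 1 at the hub. Put
$$\beta=\max_{j,i}\ell_{ji},\qquad A_{jv}=\max_{i,\pm}\ell_{jiv}^\pm-\beta,\qquad x_p=\frac{1-\gamma^2}\gamma Q_p-\beta.$$
The Bellman equation becomes
$$x_p=\sum_{j,v}p(j,v)\max\{\gamma^2x_p,\ A_{jv}\}.\tag{6}$$
For each $u$ it has a unique solution, and that solution is nonnegative.

Fix $u\in B_{ji}$, and consider another site $(j',i')$, at distance $D\ge3\alpha$ from $u$. Then
$$\ell_{ji}(u)-\ell_{j'i'}(u)\ge\frac{D^2-\alpha^2}8\ge\frac{\alpha D}3,\qquad\ell^\pm_{j'i'v}(u)-\ell_{j'i'}(u)\le\frac{2\sqrt m\,\eta D}\alpha<\frac{\alpha D}3.$$
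Thus $\beta(u)=\ell_{ji}(u)$. Moreover, $A_{j'v}(u)<0$ for $j'\ne j$, and
$$A_{jv}(u)=\eta\big(\sqrt m+|v^\top y_{ji}(u)|\big)\in[\eta\sqrt m,\ 2\eta\sqrt m].\tag{7}$$

From now on, $p$ is the uniform distribution and $\tilde p$ is any distribution on at most $N$ offers. Put $\xi=\sup_\Sigma|x_p-x_{\tilde p}|/\eta$. Since $\gamma/(1-\gamma^2)\ge H/3$,
$$d(\tilde{\mathbf Q}^*,\mathbf Q^*)\gtrsim HK^{-2/k}\,\xi.\tag{8}$$
Also put $\lambda=1/(K(1-\gamma^2)+\gamma^2)$. Since $K\le7H$, we have $\lambda\ge1/15$.

**The case $N<H$.** Some type $j$ has no offer in the support of $\tilde p$, so $x_{\tilde p}(u_{j0})=0$. At the same point, (6) and (7) give $x_p\ge\gamma^2(1-1/K)x_p+\eta\sqrt m/K$, that is, $x_p\ge\lambda\eta\sqrt m$. Hence $\xi\gtrsim1$, and (8) gives an error $\gtrsim HN^{-2/k}=\rho(N,H)$.

**The case $N\ge H$.** Fewer than $K/3$ types have $\tilde p$-mass above $3/K$, and fewer than $K/3$ types keep more than $3N/K$ offers. Choose a type $j$ in neither group. Its mass $\tilde p_j$ is at most $3/K\le(1-\gamma^2)/2$. The numbers
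$$\tilde\lambda_v=\frac{\tilde p(j,v)}{1-\gamma^2(1-\tilde p_j)}$$
therefore sum to at most $1/2$.

By (7), on each ball $B_{ji}$ we have $0\le\sum_v\tilde\lambda_vA_{jv}\le\eta\sqrt m\le\min_vA_{jv}$. This sum thus solves (6) for $\tilde p$, with exactly the offers of type $j$ accepted. The same argument applies to $p$. On these balls we obtain
$$x_{\tilde p}=\sum_v\tilde\lambda_vA_{jv},\qquad x_p=\frac\lambda{|\Theta|}\sum_vA_{jv}.$$

The ball $B_{j0}$ gives $\sqrt m\,|\lambda-\sum_v\tilde\lambda_v|\le\xi$. The balls $B_{j1},\dots,B_{jm}$ then give
$$\Big|\sum_v\Big(\tilde\lambda_v-\frac\lambda{|\Theta|}\Big)|v^\top y|\Big|\le2\xi\|y\|_\infty,$$
first on the faces $\{y_i=1=\|y\|_\infty\}$, and then for all $y$ by evenness and homogeneity. Consequently
$$\sup_{|y|=1}\Big|1-\sum_v\frac{\tilde\lambda_v}{\lambda\mu}|v^\top y|\Big|\le\frac{30\xi+\zeta}\mu.$$

At most $3N/K\le\lceil N/H\rceil$ of the $\tilde\lambda_v$ are nonzero. By Proposition 3, the left side is at least $c'(N/H)^{-(k+3)/(2k)}$, where $c'>0$ depends only on $m$. Choose $\zeta$ to be $\mu/2$ times this quantity. Then $\xi\gtrsim(N/H)^{-(k+3)/(2k)}$, and (8) yields
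$$d(\tilde{\mathbf Q}^*,\mathbf Q^*)\gtrsim H^{1-\frac2k}\Big(\frac NH\Big)^{-\frac{k+3}{2k}}=H\,N^{-\frac{k+3}{2k}}H^{\frac{k-1}{2k}}=\rho(N,H).\qquad∎$$

## References

[1] A. Abdelkader and D. M. Mount. Convex approximation and the Hilbert geometry. arXiv:2607.28885.

[2] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[3] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.

[4] A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

[5] J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64, 1988.

[6] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

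[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[8] C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

[9] B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* 16, 2006.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[11] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.

[12] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[13] A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.

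[14] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[15] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.

[16] J. Wu, V. Braverman and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

[17] R. Yang, X. Sun and K. Narasimhan. A generalized algorithm for multi-objective reinforcement learning and policy adaptation. *NeurIPS*, 2019.

[18] D. Zhou, J. Chen and Q. Gu. Provable multi-objective reinforcement learning with generative models. arXiv:2011.10134.
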